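\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{result}{Result}
\newtheorem{cond}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Adapting BH to Two-Way Classified Hypotheses\\ Under Unknown Row and Column Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nandi and Sarkar (2018) proposed a data-adaptive weighted Benjamini--Hochberg (BH) procedure for hypotheses laid out in an $m\times n$ table. Their theorem on its false discovery rate (FDR) concerns independent p-values, and they left open the case of p-values correlated along rows and columns. We show that in their normal model for this case, the FDR of their procedure can be arbitrarily close to one. We then construct a data-adaptive procedure that controls the FDR non-asymptotically in that model without knowing the correlations. More generally, it is valid for one-sided tests whenever the null statistics, given some latent factors, are independent and normal, with means and standard deviations forming arbitrary unknown matrices of rank at most $k$. The grouping of the rows and columns and the weights of the groups may depend on the data in any way. In a nonparametric two-way model, the procedure asymptotically attains the power of an oracle that observes the factors and uses optimal weights. Among procedures that bound the false discovery proportion with high probability, this is possible if and only if $k=o(\min\{m,n\})$. For $k\ge5$, we also show that the number of strong, scattered signals needed for nontrivial power is $k(m+n)$, up to a logarithmic factor.
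\end{abstract}

\section{Introduction}

Hypotheses are often classified by two criteria at once, such as gene and tissue, or location and time. The classification affects the data in two ways. Some rows and columns contain more signals than others, which makes it worthwhile to learn weights for the p-values. Statistics in the same row or column also share sources of noise, which makes learning such weights risky. A row with many small p-values may be rich in signals, or it may have received a large random effect.

\citet{NS} extended the grouped BH (GBH) procedure of \citet{Hu}, a weighted form of the method of \citet{BH}, to two-way classified hypotheses. Their main theorems state non-asymptotic FDR control for data-adaptive weights under independence. They examined row and column correlations by simulation, suggesting that a small tuning parameter might preserve control when signals are dense. They also asked how row and column weights should best be combined.

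Later work allows much richer weights under independence \citep{LF18,NS21,ZZ,IWR}. Less is available under dependence. \citet{GS} estimate a common null proportion from mutually independent blocks, and the cross-weighting of \citet{IH} needs independent folds. No such division of a table exists when both rows and columns are correlated. The bound of \citet{LB} for dependent normal statistics involves the condition number of their covariance matrix, which here is of order $mn$. Conditional calibration \citep{FL}, and its version with learned weights for the linear model \citep{SJ}, use a known conditional law for each null statistic.

A second line of work estimates the shared effects and removes them \citep{Efron,AT,FHG}, without exact finite-sample FDR control. Closest to us are \citet{CDRV}, who consider one-sided testing with a single unknown null mean and variance. This covers equicorrelated statistics. They estimate the two parameters from lower empirical quantiles and control the FDR up to a vanishing remainder. We borrow their use of two lower quantiles. For the limits of such methods without one-sidedness, see \citet{RV}.

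This article gives a data-adaptive two-way procedure with non-asymptotic FDR control under unknown row and column dependence, and with asymptotically optimal power. To our knowledge it is the first with these properties. In our setting every cell can have its own null mean and variance, and no single hypothesis can be tested with power above the level. The main new step is to bound the \emph{number} of true nulls for which a fitted null distribution is too optimistic. This is possible because the cells whose null law lies too far to the right form the positive part of a low-rank matrix, and such a set reveals itself by containing too few small observations.

Section 2 describes the dependence condition and the failure of the existing procedure. Section 3 bounds the false discoveries in one block of the table. Section 4 presents the oracle and data-adaptive procedures and the main results, Theorems \ref{th:valid} and \ref{th:power}. Section 5 specializes them to the normal model of Nandi and Sarkar and proves the converses. Section 6 discusses limitations, and the two longer proofs are in the Appendix.

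\section{Preliminaries and Basic Methodologies}

There are $N=mn\ge 3$ hypotheses, indexed by cells $i=(g,h)$, with p-values $P_i$ and statistics $X_i=\Phi^{-1}(1-P_i)$. Here $\Phi$ is the standard normal distribution function, and $\bar\Phi=1-\Phi$. Let $I_0$ be the set of true nulls. A procedure makes $R$ rejections, of which $V$ are false and $T=R-V$ are true. Its false discovery proportion is $\FDP=V/\max\{R,1\}$, and $\FDR=E(\FDP)$. The nominal level is $\alpha\in(0,1)$.

For $\lambda\in(0,1)$, let $R_{g\cdot}$, $R_{\cdot h}$ and $R_{\cdot\cdot}$ count the p-values at most $\lambda$ in row $g$, in column $h$ and in the table. The Data-Adaptive Two-Way GBH$_1$ procedure of \citet{NS} uses the weights $1/(Nu_{gh})$, where
\begin{equation}\label{eq:ns}
u_{gh}=\frac{1-\lambda}{2}\left\{\frac{R_{g\cdot}}{(n-R_{g\cdot}+1)(R_{\cdot\cdot}+m-1)}+\frac{R_{\cdot h}}{(m-R_{\cdot h}+1)(R_{\cdot\cdot}+n-1)}\right\}.
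\end{equation}
It finds the largest $r$ such that at least $r$ cells have $P_{gh}\le\alpha r u_{gh}$, and rejects these cells. Their model for dependent statistics is
\begin{equation}\label{eq:normal}
X_{gh}=\mu\Theta_{gh}+\sqrt{(1-\rho_r)\rho_c}\,Z_{g\cdot}+\sqrt{\rho_r(1-\rho_c)}\,Z_{\cdot h}+\sqrt{\rho_r\rho_c}\,Z_0+\sigma_0Z_{gh}.
\end{equation}
Here $\mu>0$, $\rho_r,\rho_c\in[0,1)$, $\sigma_0^2=(1-\rho_r)(1-\rho_c)$, and the $Z$'s are standard normal. The state $\Theta_{gh}$ is the product of a row, a column and a cell indicator, which vanish with probabilities $\pi_r$, $\pi_c$ and $\pi_{rc}$. All the indicators and $Z$'s are independent.

\begin{prop}\label{prop:fail}
The procedure based on \eqref{eq:ns} has the following properties.
\begin{enumerate}
\item[(i)] For every $\alpha$ and $\lambda$, the supremum of its FDR over $m$, $n$ and the parameters of \eqref{eq:normal} is $1$.
\item[(ii)] For every $\epsilon>0$ there are $m,n,\alpha,\lambda$ and independent p-values, uniform on $I_0$ and stochastically smaller than uniform elsewhere, for which $\FDR\ge(2-\epsilon)\alpha$.
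\end{enumerate}
\end{prop}

The proof is in the Appendix. Part (i) follows the maximal dependence examples of \citet{BR}. Part (ii) shows that Theorem 4 of \citet{NS} needs a correction even under independence. The reason is that a weight decreases when a p-value outside its row and column rises above $\lambda$, so the weights are not coordinatewise non-decreasing. Confining rejections to p-values at most $\lambda$, as in \citet{STS}, restores the usual leave-one-out argument, but has no effect on (i).

We replace independence by the following condition.

\begin{cond}\label{cond}
There are a $\sigma$-field $\cF$ and $\cF$-measurable $m\times n$ matrices $\xi$ and $\sigma$, each of rank at most $k$ and with all $\sigma_i>0$, such that given $\cF$ the variables
\[
P_i^*=\bar\Phi\{(X_i-\xi_i)/\sigma_i\}
\]
are independent, are $U(0,1)$ for $i\in I_0$, and satisfy $\Pr(P_i^*\le t\mid\cF)\ge t$ for all $t\in[0,1]$ when $i\notin I_0$. If $I_0$ is random, it is $\cF$-measurable.
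\end{cond}

The statistician knows only $k$. Nothing is assumed about the size or the law of $\xi$ and $\sigma$, so correlations may have either sign and the null $P_i$ need not be marginally uniform. Independent p-values, uniform under the null and stochastically smaller otherwise, satisfy Condition \ref{cond} with $k=1$. Model \eqref{eq:normal} satisfies it with $k=2$ for all $\rho_r$ and $\rho_c$.

\begin{remark}\rm
For $k\ge2$, one cannot proceed by first repairing each p-value. Suppose the $X_i$ are independent $N(M_i,1)$, and fix a cell $(g,h)$. For large $C$, the matrix
\[
\xi_{g'h'}=M_{gh}-C\{I(g'\ne g)+I(h'\ne h)\}
\]
shows that Condition \ref{cond} holds with $I_0=\{(g,h)\}$. Hence a level $\alpha$ test of that hypothesis rejects with probability at most $\alpha$, whatever $M$ is.
\end{remark}

Put $d=2k+1$, and let $\cQ$ be the family of sets $\{i:A_i>0\}$, where $A$ ranges over the $m\times n$ matrices of rank at most $d$. We use three known results.

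\begin{result}[\citealp{Ok}]\label{res:ok}
If $Y$ is binomial and $x>0$, each of the events $\sqrt Y-\sqrt{EY}>\sqrt x$ and $\sqrt{EY}-\sqrt Y>\sqrt x$ has probability at most $e^{-x}$.
\end{result}

\begin{result}[\citealp{Warren}]\label{res:warren}
A list of $N$ real polynomials of degree at most $2$ in $\nu\le N$ variables takes at most $(8eN/\nu)^\nu$ sign vectors in $\{-1,1\}^N$.
\end{result}

\begin{result}[\citealp{Haussler}]\label{res:haussler}
Consider a family of subsets of a finite set, with Vapnik--Chervonenkis dimension at most $d$, and let $0<\epsilon\le1$. It has a subfamily of size at most $e(d+1)(2e/\epsilon)^d$ that approximates every member up to a fraction $\epsilon$ of the points.
\end{result}

Write $A_{gh}=\langle a_g,b_h\rangle$ with $a_g,b_h\in\mathbb R^d$. Result \ref{res:warren}, applied to the polynomials $\langle a_g,b_h\rangle-c$ for a small enough constant $c>0$, gives
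\begin{equation}\label{eq:entropy}
\log|\cQ|\le\nu\log(8eN/\nu)\qquad\text{if }\nu=d(m+n)\le N.
\end{equation}

A \emph{block} is the product of a set of rows and a set of columns. Fix $\eta\in(0,\alpha)$ and define
\[
\cT=\Big\{\frac1N,\dots,\frac{N-1}N\Big\},\qquad \Lambda=\log\frac{2^{m+n+1}N^2}{\eta},\qquad \beta(x)=(\sqrt x+\sqrt\Lambda)^2 .
\]

\begin{lemma}\label{lem:event}
Under Condition \ref{cond} there are variables $W_i\ge P_i^*$, with equality on $I_0$, and an event $\mathcal E$ of probability at least $1-\eta$, on which the following hold for all blocks $B$, all $t\in\cT$ and all real $x$:
\begin{enumerate}
\item[(a)] $\#\{i\in S:W_i>1-t\}\le\beta(t|S|)$ for $S=\{i\in B:\xi_i+\sigma_i\Phi^{-1}(t)>x\}$;
\item[(b)] $t|S|\le\beta(\#\{i\in S:W_i>1-t\})$ for $S=\{i\in B\cap I_0:\xi_i+\sigma_i\Phi^{-1}(t)<x\}$;
\item[(c)] $\#\{i\in B\cap I_0:W_i\le t\}\le\beta(t|B\cap I_0|)$.
\end{enumerate}
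\end{lemma}

\pf Condition on $\cF$, and let $W_i$ be the randomized probability integral transform of $P_i^*$. The $W_i$ are independent and uniform, and $W_i\ge P_i^*$ with equality on $I_0$. For fixed $B$ and $t$, the sets in (a) are nested in $x$, so at most $N$ of them are nonempty. The same is true in (b). There are thus at most $2^{m+n}(N-1)(2N+1)\le2^{m+n+1}N^2$ nontrivial inequalities. By Result \ref{res:ok}, each fails with probability at most $e^{-\Lambda}$. \epf

\section{Calibrating One Block: Adapting the p-Values to Unknown Row and Column Effects}

For a set $S$ of cells, write $N_S(x)=\#\{i\in S:X_i\le x\}$. We fit one normal null distribution to a block by specifying two of its quantiles. The true null distributions may vary within the block.

\begin{defn}\label{def:cal}
A calibration of a block $B$ consists of real numbers $x_1<x_2$ and of $q_1,q_2,\lambda\in\cT$ with $q_1<q_2\le1-\lambda$. Let $z$ be the affine function with $z(x_1)=\Phi^{-1}(q_1)$ and $z(x_2)=\Phi^{-1}(q_2)$. The calibrated p-values are $\tilde P_i=\bar\Phi(z(X_i))$, $i\in B$. A threshold $t\in\cT$ with $t\le1-q_2$ rejects the cells of $B$ with $\tilde P_i\le t$, and $R_B(t)$ denotes their number.
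\end{defn}

The following two quantities will bound the numbers of true nulls whose law has more mass than the fit below $x_1$, and less mass than the fit below $x_2$:
\begin{align}
K_1&=\beta(N_B(x_1))/q_1,\nonumber\\
K_2&=\max\big\{|S|:\ S=B\cap Q,\ Q\in\cQ,\ N_S(x_2)\le\beta(q_2|S|)\big\}.\label{eq:K2}
\end{align}
With $K_B=K_1+K_2$, define
\begin{equation}\label{eq:Vhat}
\hat n_{B}=\min\left\{|B|,\ \frac{\beta(|B|-R_B(\lambda)+K_B)}{1-\lambda}\right\},\qquad \hat V_B(t)=\beta(\hat n_Bt)+K_B .
\end{equation}
The first is a modification of the estimate of the number of true nulls in \citet{STS}. We also allow the threshold $t=0$, which rejects nothing and has $R_B(0)=\hat V_B(0)=0$.

\begin{lemma}\label{lem:block}
On $\mathcal E$, for all blocks, calibrations and thresholds simultaneously, the number of false rejections in $B$ is at most $\hat V_B(t)$. This remains true if $K_2$ is replaced by any larger number.
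\end{lemma}

\pf Let
\[
S_1=\{i\in B\cap I_0:\xi_i+\sigma_i\Phi^{-1}(q_1)<x_1\},\qquad S_2=\{i\in B:\xi_i+\sigma_i\Phi^{-1}(q_2)>x_2\}.
\]
If $i\in S_1$ and $W_i>1-q_1$, then $X_i<x_1$. So Lemma \ref{lem:event}(b) gives $|S_1|\le K_1$.

If $i\in S_2$ and $X_i\le x_2$, then $W_i\ge P_i^*>1-q_2$. So Lemma \ref{lem:event}(a) gives $N_{S_2}(x_2)\le\beta(q_2|S_2|)$. The matrix $\xi+\Phi^{-1}(q_2)\sigma-x_2\mathbf 1\mathbf 1^T$ has rank at most $d$. Hence $S_2$ is one of the sets in \eqref{eq:K2}, and $|S_2|\le K_2$.

Now take a true null $i\in B$ outside $S_1\cup S_2$. The affine function $(x-\xi_i)/\sigma_i-z(x)$ is non-positive at $x_1$ and non-negative at $x_2$, so it is non-negative for all $x\ge x_2$. Since $\tilde P_i\le1-q_2$ means $X_i\ge x_2$, we obtain
\begin{equation}\label{eq:imp}
\tilde P_i\le t\le1-q_2\quad\Longrightarrow\quad W_i=P_i^*\le t .
\end{equation}
With $t=\lambda$, this shows that at most $|B|-R_B(\lambda)+K_B$ true nulls in $B$ have $W_i>\lambda$. Lemma \ref{lem:event}(b), at $1-\lambda$ and with $x$ large, then gives $|B\cap I_0|\le\hat n_B$. Finally, \eqref{eq:imp} and Lemma \ref{lem:event}(c) bound the false rejections by $\beta(\hat n_Bt)+K_B$. \epf

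The maximum in \eqref{eq:K2} runs over exponentially many sets, but it can be bounded using one singular value. Let $f=N_B(x_2)/|B|$, let $Y$ be the matrix $(I(X_i\le x_2)-f)_{i\in B}$, and let $\|Y\|$ be its spectral norm. Put
\[
D^{\rm sp}_B=\min_{1\le j\le N}\left\{\frac{|B|}{j}+\|Y\|\sqrt{e(d+1)(2ej)^d|B|}\right\}.
\]

\begin{lemma}\label{lem:spec}
Suppose $f>2q_2$. If $|N_S(x_2)-f|S||\le D$ for all $S=B\cap Q$ with $Q\in\cQ$, then
\begin{equation}\label{eq:spec}
K_2\le(D+2\Lambda)/(f-2q_2).
\end{equation}
One may always take $D=D_B^{\rm sp}$.
\end{lemma}

\pf Every set in \eqref{eq:K2} satisfies $f|S|-D\le\beta(q_2|S|)\le2q_2|S|+2\Lambda$, which gives \eqref{eq:spec}.

The rows of $S=B\cap Q$ are cut out by homogeneous half-spaces in $\mathbb R^d$, so they form a family of Vapnik--Chervonenkis dimension at most $d$. By Result \ref{res:haussler}, the indicator matrix of $S$ differs in at most $|B|/j$ cells from a zero-one matrix $M$ with at most $r=e(d+1)(2ej)^d$ distinct rows. The nuclear norm of $M$ is at most $\sqrt{r|B|}$. As $|Y_i|\le1$, we get $|\sum_{i\in S}Y_i|\le|B|/j+\|Y\|\sqrt{r|B|}$. \epf

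The \emph{spectral version} of $\hat V_B$ replaces $K_2$ by the right side of \eqref{eq:spec} with $D=D_B^{\rm sp}$ when $f>2q_2$, and by $|B|$ otherwise.

\section{Calibrated Two-Way GBH Procedure: Adapting BH to Dependent Two-Way Classified Hypotheses}

\subsection{Oracle Procedure}

We measure power in the following model. It plays no part in the control of the FDR.

\begin{assump}\label{ass}
Rows and columns carry independent $U(0,1)$ variables $U_g$ and $U_h'$. The parameter $(\xi_i,\sigma_i,\pi_i,G_i)$ of cell $i=(g,h)$ is a fixed measurable function of $(U_g,U'_h)$, and the matrices $\xi$ and $\sigma$ have rank at most $k$. Given the row and column variables, the cells are independent. Cell $i$ is a true null with probability $\pi_i$, in which case $P_i^*$ is uniform. Otherwise $P_i^*$ has distribution function $G_i$. Moreover, $\pi_i>0$, $\Pr(\pi_i<1)>0$, and $G_i$ is continuous and concave with $G_i(0)=0$, $G_i'(0)=\infty$ and $G_i'(1)=0$.
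\end{assump}

Assumption \ref{ass} implies Condition \ref{cond}, and it requires no smoothness in $(U_g,U'_h)$. The conditions on $G_i$ hold for every mixture of positive normal shifts. The last of them is the usual condition for identifying the null proportion \citep{GW}.

An oracle that knows the parameters of all cells can reject when $P_i^*\le\tau_i$, where $\tau_i=\tau(U_g,U_h')\in[0,1]$. This amounts to using the weights $1/\tau_i$. Dropping the index of a generic cell, the best value it can reach is
\begin{equation}\label{eq:psi}
\psi(\alpha)=\sup_\tau\Big\{E[(1-\pi)G(\tau)]:\ (1-\alpha)E[\pi\tau]\le\alpha E[(1-\pi)G(\tau)]\Big\}.
\end{equation}
Since $G'(0)=\infty$, a small positive constant $\tau_0$ satisfies the constraint strictly. The next statement is the standard Neyman--Pearson argument behind optimal weighting; compare \citet{RW} and \citet{Durand}.

\begin{prop}\label{prop:oracle}
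Under Assumption \ref{ass}, every sequence of procedures with $\Pr(\FDP>\alpha)\to0$ has $\limsup E(T)/N\le\psi(\alpha)$. The procedures may be randomized and may use all the $U_g$, $U_h'$ and $P_i^*$.
\end{prop}

\pf Let $\tau^{(i)}(u,u')$ be the probability of rejecting $i=(g,h)$, given $(U_g,U_h')=(u,u')$ and $i\in I_0$. Given $(U_g,U'_h)$, the state of cell $i$ and $P_i^*$ are independent of all other variables. As $G_i$ has a non-increasing density, the corresponding probability for $i\notin I_0$ is at most $G_i(\tau^{(i)})$. For $\bar\tau=N^{-1}\sum_i\tau^{(i)}$, concavity gives
\begin{equation}\label{eq:bartau}
E(V)/N=E[\pi\bar\tau],\qquad E(T)/N\le E[(1-\pi)G(\bar\tau)].
\end{equation}
The hypothesis implies $(1-\alpha)E(V)\le\alpha E(T)+o(N)$, so $\bar\tau$ violates the constraint in \eqref{eq:psi} by at most $o(1)$. Mixing it with $\tau_0$, with a weight tending to zero, restores the constraint and lowers the objective by at most $o(1)$. \epf

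\subsection{Data-Adaptive Procedure With Arbitrary Weights}

\begin{defn}\label{def:proc}
A Calibrated Two-Way GBH procedure chooses a partition of the table into blocks, a calibration of each block, and thresholds $t_B$ such that
\begin{equation}\label{eq:feas}
\sum_B\hat V_B(t_B)\le(\alpha-\eta)\sum_BR_B(t_B).
\end{equation}
It then applies the threshold $t_B$ in each block $B$. All these choices may be arbitrary measurable functions of the data.
\end{defn}

For example, given any data-adaptive weights $w_B>0$, round $\min\{s/w_B,1-q_{2,B}\}$ down to $\cT\cup\{0\}$ to get $t_B$. Then choose the $s\ge0$ that gives the most rejections subject to \eqref{eq:feas}. Apart from the rounding, the truncation and the corrections $\eta$, $\Lambda$ and $K_B$, the constraint reads $s\sum_B\hat n_B/w_B\le\alpha R$. This is the step-up rule of an adaptive weighted BH procedure.

\begin{theorem}\label{th:valid}
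Under Condition \ref{cond}, for all $m$ and $n$, every Calibrated Two-Way GBH procedure, in either version, satisfies
\[
\Pr(\FDP>\alpha-\eta)\le\eta\qquad\text{and}\qquad\FDR\le\alpha .
\]
In particular, with $k=2$ it controls the FDR in model \eqref{eq:normal} for all values of the parameters and every fixed configuration $\Theta$.
\end{theorem}

\pf On $\mathcal E$, Lemma \ref{lem:block} applies to whichever blocks, calibrations and thresholds were chosen. By \eqref{eq:feas}, $V\le(\alpha-\eta)R$ there. Therefore $\FDR\le\alpha-\eta+\Pr(\mathcal E^c)\le\alpha$. \epf

Choosing a rejection set under a simultaneous bound follows the confidence envelope approach of \citet{GW}.

\begin{remark}\rm
The rank condition is used only to ensure that the sets $\{i:\xi_i+c\sigma_i>x\}$ belong to $\cQ$. Suppose instead that $\sigma$ is constant and $\xi_{gh}=\phi(a_g,b_h)$, with $\phi$ unknown and increasing in each argument. These sets then have the form $\{(g,h):b_h-c_g>0\}$. So Theorem \ref{th:valid} also covers such non-additive effects, whatever the rank of $\xi$.
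\end{remark}

\begin{remark}\rm
Suppose there are $p$ hypotheses per cell, forming $p$ tables that each satisfy Condition \ref{cond}. Run the procedure on each table, with $\eta/p$ in place of $\eta$ in $\Lambda$. The FDP of the union of the rejections is at most the largest of the $p$ proportions. Hence Theorem \ref{th:valid} holds for the union, under any dependence between the tables. This covers the tensor normal model in Section 5.3 of \citet{NS}, each layer of which has the form \eqref{eq:normal}.
\end{remark}

\subsection{Data-Adaptive Procedure With Optimized Weights}

We group rows by their inner products with a few reference rows, an idea from the theory of graph limits \citep{Lovasz}. Let $y_1,y_2,\dots$ enumerate the rationals, and put
\[
c_g(l,j)=\frac1n\sum_{h=1}^nI(X_{gh}\le y_l)\,I(X_{jh}\le y_l).
\]
For $1\le J\le\min\{m,n\}$, place rows $g$ and $g'$ in the same class if $g\equiv g'\pmod J$ and $\lfloor Jc_g(l,j)\rfloor=\lfloor Jc_{g'}(l,j)\rfloor$ for all $l,j\le J$. Classify the columns in the same way. The products of these classes form a partition $\mathcal P_J$ into blocks. The number of blocks is bounded in terms of $J$ alone, and each has at most $2N/J$ cells. Let $\mathcal P_0$ consist of the whole table.

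The \emph{Optimized Two-Way GBH} procedure takes $\eta=\alpha/N$ and maximizes
\[
\sum_B\{R_B(t_B)-\hat V_B(t_B)\}
\]
subject to \eqref{eq:feas}. The maximum is over $0\le J\le\min\{m,n\}$, over the calibrations of the blocks of $\mathcal P_J$ with $x_1,x_2\in[-N,N]\cap N^{-1}\mathbb Z$, and over the thresholds. For independent p-values in known groups, \citet{Durand} chooses weights by a similar maximization.

Each block has polynomially many options. For each total number of rejections, the least value of $\sum_B\hat V_B$ is found by dynamic programming over the blocks. The spectral version therefore needs only polynomially many arithmetic operations and evaluations of standard functions and spectral norms.

\begin{theorem}\label{th:power}
Let Assumption \ref{ass} hold and let $m,n\to\infty$. If $k=o(\min\{m,n\})$, the Optimized Two-Way GBH procedure satisfies
\[
E(T)/N\longrightarrow\psi(\alpha).
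\]
If $k$ is bounded, the same is true of its spectral version.
\end{theorem}

The proof is in the Appendix. By Proposition \ref{prop:oracle}, knowing the latent effects and the optimal weights would not improve this limit.

\section{Performance in the Normal Model}

We now consider model \eqref{eq:normal} with $m,n\to\infty$. Power means $E(T)$ divided by the expected number of signals. A sequence of procedures is called \emph{$k$-valid} if $\Pr(\FDP>\alpha)\to0$ uniformly over all distributions satisfying Condition \ref{cond}. The optimized procedure is $k$-valid by Theorem \ref{th:valid}.

\subsection{Dense Signals}

Fix the parameters, with $\pi_r,\pi_c<1$ and $\alpha<\pi_{rc}<1$. Given $Z_0$, Assumption \ref{ass} holds with
\[
G(t)=\Phi\{\Phi^{-1}(t)+\mu/\sigma_0\}.
\]
Here $\pi_i=\pi_{rc}$ if the row and column indicators both equal one, and $\pi_i=1$ otherwise. Let $t^*\in(0,1)$ be the largest $t$ with $(1-\alpha)\pi_{rc}t\le\alpha(1-\pi_{rc})G(t)$. By Jensen's inequality, \eqref{eq:psi} is attained by taking $\tau=t^*$ on the cells of the first kind and $\tau=0$ on the others. The oracle power is thus $G(t^*)$.

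In this model, then, the optimal inverse weight is a product of a row term and a column term, whereas \eqref{eq:ns} averages two such terms. Also, correlation raises the attainable power. For the values $\mu=3$, $\rho_r=0.3$ and $\rho_c=0.4$ used by \citet{NS}, the effective shift $\mu/\sigma_0$ is about $4.63$.

\begin{theorem}\label{th:iff}
Let $k\ge2$. A $k$-valid sequence of procedures with limiting power $G(t^*)$ exists if and only if $k=o(\min\{m,n\})$. In that case the Optimized Two-Way GBH procedure is one.
\end{theorem}

\pf Sufficiency follows from Theorem \ref{th:power}, applied conditionally on $Z_0$, and bounded convergence.

For necessity, pass to a subsequence and transpose if needed, so that $m\le n$ and $k'=\min\{k-2,m\}\ge\kappa m$ for some $\kappa>0$. Choose $k'$ rows uniformly at random, independently of everything else, and in these rows add $\mu\Theta$ to $\xi$. The same data now satisfy Condition \ref{cond} with every cell of the chosen rows a true null. Under this description the expected number of false rejections is at least $E(V)+\kappa E(T)$. So $k$-validity gives
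\[
(1-\alpha)E(V)\le(\alpha-\kappa)E(T)+o(N).
\]
Suppose $E(T)/N\to\psi=\psi(\alpha)$. Relation \eqref{eq:bartau} applies, with $Z_0$ regarded as extra randomization. It shows that $\bar\tau$ satisfies the constraint in \eqref{eq:psi} with slack at least $\kappa\psi-o(1)$. For $\delta=\kappa\psi/2$, the function $(1-\delta)\bar\tau+\delta$ is therefore eventually feasible. By concavity its value is at least $(1-\delta)\psi+\delta E(1-\pi)-o(1)$. Since $\psi=G(t^*)E(1-\pi)<E(1-\pi)$, this contradicts the definition of $\psi$. \epf

\subsection{Sparse Signals}

Now take $\pi_r=\pi_c=0$, so that the cells are signals independently with probability $\theta=1-\pi_{rc}$. We let $\theta\in[1/N,1/2]$, $\mu$, $\rho_r$ and $\rho_c$ vary with $m$ and $n$.

\begin{theorem}\label{th:sparse}
Fix $\alpha<1/2$.
\begin{enumerate}
\item[(i)] If $k\ge2$, $\theta N/\{k(m+n)\log N\}\to\infty$ and $\mu\ge5\log N$, the power of the Optimized Two-Way GBH procedure tends to one.
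\item[(ii)] If $k\ge5$ and $\theta N/\{k(m+n)\}\to0$, the power of every $k$-valid sequence tends to zero, however large $\mu$ is.
\end{enumerate}
\end{theorem}

\pf (i) Let $\ell=\lceil\sqrt{2\log N}\rceil$. Each $X_i-\mu\Theta_i$ is standard normal, so with probability tending to one all of them lie in $(-\ell,\ell)$. Use $\mathcal P_0$ with $x_1=-\ell$ and $x_2=\ell$, and let $q_1,q_2,\lambda$ be the points of $\cT$ nearest to $1/100$, $1/8$, $1/2$. Then $K_1=O(\Lambda)$, and $N_Q(x_2)\ge|Q\cap I_0|$ for every $Q$.

By Result \ref{res:ok}, with probability at least $1-1/N$,
\[
\sqrt{|Q\cap I_0|}\ge\sqrt{|Q|/2}-\sqrt{\log(N|\cQ|)}\qquad\text{for all }Q\in\cQ .
\]
Comparing this with \eqref{eq:K2} gives $K_2=O(\Lambda+\log|\cQ|)$. By \eqref{eq:entropy},
\[
\hat V_B(1/N)=O(k(m+n)\log N)=o(\theta N).
\]
For large $N$ we have $\Phi^{-1}(q_2)-\Phi^{-1}(q_1)>1$. Every signal then has $z(X_i)\ge\mu/(2\ell)-3\ge\sqrt{2\log N}$, and so $\tilde P_i\le1/N$. Thus the threshold $1/N$ satisfies \eqref{eq:feas}, and its objective is at least $(1-o_P(1))\theta N$. On $\mathcal E$, $T$ is at least the maximal objective, which proves (i).

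(ii) We use the polynomial representation of sparse sign patterns of \citet{AFR}. By symmetry assume $m\ge n$. Put $j=\lfloor(k-3)/2\rfloor\ge k/6$, so that $n\theta/j\to0$. Let $S_g$ be the set of columns containing a signal in row $g$ if there are at most $j$ of them, and let $S_g$ be empty otherwise. Define
\[
A_{gh}=\mu-\mu\prod_{h'\in S_g}(h-h')^2 .
\]
Each row of $A$ is a polynomial in $h$ of degree at most $2j$, so $\xi+A$ has rank at most $2j+3\le k$. Also, $A_{gh}=\mu$ for $h\in S_g$, and $A_{gh}\le0$ otherwise. Hence the same data satisfy Condition \ref{cond} with $\xi+A$ in place of $\xi$, and in this second description all cells with $h\in S_g$ are true nulls.

Let $s'$ count the remaining signals. By Markov's inequality,
\[
E(s')=\theta N\Pr\{\mathrm{Bin}(n-1,\theta)\ge j\}\le\theta N\cdot n\theta/j=o(\theta N).
\]
With probability tending to one, the FDP is at most $\alpha$ in both descriptions. Then $R\le2\alpha R+s'$, so $T\le s'/(1-2\alpha)$. Since $E(T^2)\le2(\theta N)^2$, the complementary event contributes $o(\theta N)$ to $E(T)$. \epf

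\section{Concluding Remarks}

Data-adaptive two-way weighting can be carried out with non-asymptotic FDR control under unknown row and column dependence. For dense signals it loses no power asymptotically, as long as the rank of the latent effects is small compared with both sides of the table.

The results have several limitations. The null statistics must be conditionally normal, and the alternatives must be one-sided in the sense of Condition \ref{cond}, a restriction that \citet{NS} do not impose. Optimality is among procedures that bound the FDP with high probability. A procedure required only to bound its mean can do better by randomizing between two levels \citep{NW}. Finally, the proof of Theorem \ref{th:power} uses extreme lower quantiles, and the corrections in \eqref{eq:Vhat} are large. We expect the procedure to be very conservative for tables of moderate size, and we have not evaluated it numerically.

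It remains open to sharpen these corrections, to obtain a polynomial-time version for all $k=o(\min\{m,n\})$, and to remove the logarithmic gap and find the weakest sufficient signal strength in Theorem \ref{th:sparse}.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:fail}}

(i) Let all hypotheses be true, and take $m=n\ge4\lambda/\{\alpha(1-\lambda)\}$ and $\rho_r=0$. Consider the event that the p-values in each row are either all at most $\lambda$ or all above $\lambda$, and that the number $j$ of rows of the first kind is positive. As $\rho_c\to1$, its probability tends to $1-(1-\lambda)^n$. In those $j$ rows, $u_{gh}\ge(1-\lambda)/(4j)$, so $\alpha jn\,u_{gh}\ge\lambda$. They are therefore rejected, and $\FDP=1$. Now let $n\to\infty$.

(ii) Fix an integer $a\ge2$ and let $m=n=a^3$. On $a$ cyclic diagonals, put false nulls with p-value $0$. On $a^2$ further cyclic diagonals, put false nulls whose p-values are the minima of $t$ and independent uniform variables. The other $n_0=n(n-a-a^2)$ cells are true nulls. Set
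\[
u_0=\frac{a}{(n-a+1)(na+n-1)},\qquad r_0=na+1,\qquad r_1=n(a+a^2)+1 .
\]
With $u=(1-\lambda)u_0$, define $\lambda$ by the equation $\lambda=\alpha r_0u$, and let $t=\alpha r_1u>\lambda$. We will let $\alpha\to0$ with $a$ fixed.

Since $u_{gh}\le1$, no p-value above $\alpha N$ is ever rejected. Fix a true null $i$. With probability $1-o(1)$, independently of $P_i$, all other true nulls exceed $\alpha N$ and all false nulls of the second kind equal $t$. On this event $R\le r_1$, and we consider two cases.

If $\lambda<P_i\le t$, then $u_{gh}=u$ in every cell. So $R=r_1$ and $\FDP=1/r_1$.

If $P_i\le\lambda$, then $u_i=(1-\lambda)/\{n(n-a)\}\ge u$, so $i$ is rejected together with the $na$ zeros. Outside the row and column of $i$ we have $u_{gh}<u$, because $R_{\cdot\cdot}$ has increased. No p-value equal to $t$ is rejected there. Hence $R\le r_0+2a^2$ and $\FDP\ge1/(r_0+2a^2)$.

These events are disjoint for different $i$. Summing over $i$ gives
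\[
\liminf_{\alpha\to0}\frac{\FDR}{\alpha}\ge n_0u_0\left\{1-\frac{r_0}{r_1}+\frac{r_0}{r_0+2a^2}\right\},
\]
and the right side tends to $2$ as $a\to\infty$. \epf

\subsection{Proof of Theorem \ref{th:power}}

By Theorem \ref{th:valid} and Proposition \ref{prop:oracle}, only the lower bound on $E(T)/N$ needs proof. Let $F_i^0(x)=\Phi\{(x-\xi_i)/\sigma_i\}$. Given the row and column variables, $X_i$ has the continuous distribution function
\begin{equation}\label{eq:F}
F_i=\pi_iF_i^0+(1-\pi_i)\{1-G_i(1-F_i^0)\},\qquad\text{and}\qquad \pi_iF_i^0\le F_i\le F_i^0 .
\end{equation}
For a block $B$, put $\bar F_B=|B|^{-1}\sum_{i\in B}F_i$ and $\hat F_B=N_B/|B|$, and let
\[
D_B=\sup_{Q\in\cQ,\ x}\big|N_{B\cap Q}(x)-|B\cap Q|\hat F_B(x)\big| .
\]
Write $B(i)$ for the block of $\mathcal P_J$ that contains $i$.

\medskip\noindent\emph{Step 1: the blocks are nearly homogeneous.} We claim that
\begin{equation}\label{eq:homog}
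\lim_{J\to\infty}\limsup_{m,n\to\infty}E\Big[\frac1N\sum_i\|F_i-\bar F_{B(i)}\|_\infty\Big]=0 .
\end{equation}
Fix $l$, write $F_{gh}(y_l)=f(U_g,U_h')$, and regard $f_g=f(U_g,\cdot)$ as an element of $L^2[0,1]$. The $f_g$ are i.i.d.\ in a bounded subset of a separable space. So for $\epsilon>0$ there is $j_0$ such that, for $g>j_0$, the expected squared distance from $f_g$ to the span of $f_1,\dots,f_{j_0}$ is at most $\epsilon$.

The projection of $f_g$ on this span has coefficient vector $\Gamma^+(\langle f_g,f_j\rangle)_{j\le j_0}$, where $\Gamma^+$ is the pseudo-inverse of the Gram matrix. For $J\ge\max\{l,j_0\}$, approximate this vector by
\[
\gamma(g)=\Gamma^+(\lfloor Jc_g(l,j)\rfloor/J)_{j\le j_0},
\]
which is constant on each row class. Given the row variables, and for $g\ne j$, $c_g(l,j)$ is an average of $n$ independent indicators with mean $\langle f_g,f_j\rangle$. Thus, given $U_1,\dots,U_{j_0}$, the mean squared error of $\gamma(g)$ is at most $C(J^{-2}+n^{-1})$ for $g>j_0$, where $C$ is finite and depends only on $\Gamma$.

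Let $\mathbf F$ be the matrix $(F_{gh}(y_l))$. Let $\Pi_r$ and $\Pi_c$ average a matrix over row classes and over column classes. They are orthogonal projections for the Frobenius norm. The matrix $(\sum_j\gamma_j(g)f_j(U'_h))$ lies in the range of $\Pi_r$, so it is no closer to $\mathbf F$ than $\Pi_r\mathbf F$ is. Since $|f_j|\le1$ and $N^{-1}\|\mathbf F-\Pi_r\mathbf F\|_F^2\le1$, bounded convergence gives
\[
\limsup_{J\to\infty}\limsup_{m,n\to\infty}N^{-1}E\|\mathbf F-\Pi_r\mathbf F\|_F^2\le2\epsilon .
\]
As $\epsilon$ is arbitrary, this limit is zero. The same holds for $\Pi_c$, and
\[
\|\mathbf F-\Pi_r\Pi_c\mathbf F\|_F\le\|\mathbf F-\Pi_r\mathbf F\|_F+\|\mathbf F-\Pi_c\mathbf F\|_F .
\]
This proves \eqref{eq:homog} with the supremum norm replaced by the absolute difference at any one rational.

For a finite set of rationals, $\|F_i-\bar F_{B(i)}\|_\infty$ is at most the largest difference on that set plus the largest $F_i$-probability of a complementary interval. By continuity of $F_i$, the expectation of the last term tends to zero as the set increases to all rationals. This proves \eqref{eq:homog}.

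\medskip\noindent\emph{Step 2: the counts are uniformly close to their means.} Let
\[
\Delta=\sup_{B,\ Q\in\cQ,\ x}\Big|N_{B\cap Q}(x)-\sum_{i\in B\cap Q}F_i(x)\Big|,
\]
where $B$ ranges over all blocks. Condition on the row and column variables. By monotonicity, restricting $x$ to the $N-1$ points where $\sum_iF_i(x)\in\{1,\dots,N-1\}$ lowers the supremum by at most one. Hoeffding's inequality then gives
\[
\Pr(\Delta>1+\epsilon N)\le2^{m+n+1}N|\cQ|e^{-2\epsilon^2N}.
\]
Since $k=o(\min\{m,n\})$, \eqref{eq:entropy} gives $\log|\cQ|=o(N)$. Hence $\Delta=o_P(N)$. By the triangle inequality, for fixed $J$,
\begin{equation}\label{eq:disc}
\max\Big\{\sum_{B\in\mathcal P_J}D_B,\ \sum_i\|F_i-\hat F_{B(i)}\|_\infty\Big\}\le\sum_i\|F_i-\bar F_{B(i)}\|_\infty+2|\mathcal P_J|\Delta,
\end{equation}
and the last term is $o_P(N)$.

\medskip\noindent\emph{Step 3: a homogeneous block can be calibrated almost exactly.} Fix a function $\tau$ that is bounded away from $0$ and $1$ and satisfies the constraint in \eqref{eq:psi} strictly. Such functions have values arbitrarily close to $\psi(\alpha)$: mix a nearly optimal function with $\tau_0$, and then truncate. Put $r_i=\pi_i\tau_i+(1-\pi_i)G_i(\tau_i)$.

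Fix $\epsilon\in(0,1)$. For $M\ge4$, call cell $i$ \emph{regular} if
\[
|\xi_i|\le M,\quad \frac1M\le\sigma_i\le M,\quad \pi_i\ge\frac1M,\quad \frac1M\le\tau_i\le1-\frac1M,
\]
and $1-G_i(1-s)\le\epsilon s$ for all $s\le2/M$. By Assumption \ref{ass}, we can choose $M$ so that a cell is regular with probability greater than $1-\epsilon$.

We claim that there is $\delta\in(0,\epsilon)$ for which the following holds when $N$ is large. If $i$ is regular and a block $B$ satisfies
\begin{equation}\label{eq:good}
\|\hat F_B-F_i\|_\infty\le\delta,\qquad D_B\le\delta|B|,\qquad\Lambda\le\delta|B|,
\end{equation}
then some calibration and threshold available to the optimized procedure give
\begin{equation}\label{eq:claim}
R_B(t)\ge(r_i-\epsilon)|B|,\qquad\hat V_B(t)\le(\pi_i\tau_i+4\epsilon)|B| .
\end{equation}

To prove this, take a large $L$ and set
\[
x_1=\xi_i-2L\sigma_i,\quad x_2=\xi_i-L\sigma_i,\quad q_1=L\Phi(-2L),\quad q_2=\frac{\Phi(-L)}{4M},\quad\lambda=1-\frac1M .
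\]
By \eqref{eq:F},
\begin{equation}\label{eq:anchors}
F_i(x_1)\le q_1/L,\qquad F_i(x_2)\ge4q_2 .
\end{equation}
For fixed $c>0$, the ratio $\Phi(-y+c)/\Phi(-y)$ grows exponentially in $y$. Hence $\Phi^{-1}(q_1)=-2L+o(1)$ and $\Phi^{-1}(q_2)=-L+o(1)$ as $L\to\infty$. It follows that
\[
z(\xi_i+\sigma_iy)=\Phi^{-1}(q_2)+(y+L)\,\frac{\Phi^{-1}(q_2)-\Phi^{-1}(q_1)}{L}\longrightarrow y,
\]
uniformly for bounded $y$.

Let $x_\tau=\xi_i+\sigma_i\Phi^{-1}(1-\tau_i)$ and $t=\bar\Phi(z(x_\tau))$, and let $x_\lambda$ solve $\bar\Phi(z(x_\lambda))=\lambda$. We can fix $L\ge2M/\epsilon$, depending only on $\epsilon$ and $M$, such that
\[
q_1<q_2,\qquad \max\{t,\lambda\}<1-2q_2,\qquad t\le\tau_i+\epsilon,\qquad MF_i^0(x_\lambda)\le1+\epsilon/4 .
\]
Round $x_1$ down and $x_2$ up to their grid, and round $q_1,q_2,\lambda$ to $\cT$. Then recompute $t$ and round it up. These changes tend to zero with $1/N$, uniformly over regular cells. In the rest of this step, $o(1)$ refers to $\delta\to0$ and $N\to\infty$, with $\epsilon$, $M$ and $L$ fixed.

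By \eqref{eq:good} and \eqref{eq:anchors}, $K_1/|B|\le1/L+o(1)$ and $\hat F_B(x_2)-2q_2\ge2q_2-o(1)$. Lemma \ref{lem:spec} with $D=D_B$ therefore gives $K_2/|B|=o(1)$.

For the spectral version, note that every sub-block of $B$ belongs to $\cQ$. Hence $|\sum_{g,h}Y_{gh}a_gb_h|\le4D_B$ whenever all $|a_g|,|b_h|\le1$. Consequently
\[
\|Y\|^4\le\operatorname{tr}\{(YY^T)^2\}=\sum_{g',h'}Y_{g'h'}\sum_{g,h}Y_{gh}Y_{gh'}Y_{g'h}\le4\delta|B|^2 .
\]
For bounded $d$ this gives $D_B^{\rm sp}/|B|=o(1)$, so the spectral bound on $K_2$ is also $o(1)|B|$.

By \eqref{eq:F} and regularity, $F_i(x_\lambda)\le(\pi_i+\epsilon)F_i^0(x_\lambda)$. Also $|B|-R_B(\lambda)\le|B|\hat F_B(x_\lambda)$. So \eqref{eq:Vhat} yields
\[
\hat n_B/|B|\le(\pi_i+\epsilon)(1+\epsilon/4)+M/L+o(1)\le\pi_i+2\epsilon+o(1),
\]
and then
\[
\hat V_B(t)/|B|\le\min\{1,\pi_i+2\epsilon\}(\tau_i+\epsilon)+1/L+o(1)\le\pi_i\tau_i+\tfrac72\epsilon+o(1).
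\]
Finally, $R_B(t)/|B|\ge1-\hat F_B(x_\tau)\ge r_i-\delta$. This proves \eqref{eq:claim}.

\medskip\noindent\emph{Step 4: combining the blocks.} Call a cell $i$ \emph{good} if it is regular and \eqref{eq:good} holds for $B(i)$. The average over the table of a function of $(U_g,U_h')$ with values in $[0,1]$ has variance at most $1/m+1/n$. We combine this with \eqref{eq:homog}, \eqref{eq:disc}, Markov's inequality and $\Lambda=o(N)$. It follows that there is a fixed $J>\epsilon^{-2}$ such that, for large $m$ and $n$, the following hold with probability at least $1-\epsilon$:
\begin{itemize}
\item at most $2\epsilon N$ cells are not good;
\item the averages of $r_i$ and $\pi_i\tau_i$ are within $\epsilon$ of $E(r)$ and $E(\pi\tau)$.
\end{itemize}

Fix an outcome in this event. Pick one cell $i(B)$ uniformly from each block of $\mathcal P_J$, independently across blocks. For any numbers $a_i\in[0,1]$, the sum $\sum_B|B|a_{i(B)}/N$ has mean $N^{-1}\sum_ia_i$ and variance at most $1/(2J)$, because $|B|\le2N/J$. By Chebyshev's inequality, some choice of the cells puts this sum within $\epsilon$ of its mean both for $a_i=r_iI(i\text{ is good})$ and for $a_i=\pi_i\tau_i$.

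For that choice, use Step 3 in each block whose chosen cell is good, and take $t_B=0$ in the other blocks. Then
\[
\frac1N\sum_BR_B(t_B)\ge E(r)-5\epsilon,\qquad\frac1N\sum_B\hat V_B(t_B)\le E(\pi\tau)+6\epsilon .
\]
Strict feasibility of $\tau$ means that $E(\pi\tau)<\alpha E(r)$. So \eqref{eq:feas} holds when $\epsilon$ is small and $N$ is large. These calibrations and thresholds are among those searched by the optimized procedure. Its maximal objective is therefore at least $N\{E[(1-\pi)G(\tau)]-11\epsilon\}$.

On $\mathcal E$, Lemma \ref{lem:block} shows that $T$ is at least this maximal objective, and $\Pr(\mathcal E)\to1$. Letting $\epsilon\to0$, and then taking the supremum over $\tau$, gives $\liminf E(T)/N\ge\psi(\alpha)$. \epf

\begin{thebibliography}{99}
\small
\bibitem[Allen and Tibshirani(2012)]{AT} Allen, G. I. and R. Tibshirani (2012). Inference with transposable data: modelling the effects of row and column correlations. \emph{J. R. Stat. Soc. B} 74, 721--743.

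\bibitem[Alon et~al.(1985)]{AFR} Alon, N., P. Frankl, and V. R\"odl (1985). Geometrical realization of set systems and probabilistic communication complexity. \emph{Proc. 26th FOCS}, 277--280.

\bibitem[Benjamini and Hochberg(1995)]{BH} Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.

\bibitem[Blanchard and Roquain(2009)]{BR} Blanchard, G. and E. Roquain (2009). Adaptive false discovery rate control under independence and dependence. \emph{J. Mach. Learn. Res.} 10, 2837--2871.

\bibitem[Carpentier et~al.(2021)]{CDRV} Carpentier, A., S. Delattre, E. Roquain, and N. Verzelen (2021). Estimating minimum effect with outlier selection. \emph{Ann. Statist.} 49, 272--294.

\bibitem[Durand(2019)]{Durand} Durand, G. (2019). Adaptive p-value weighting with power optimality. \emph{Electron. J. Stat.} 13, 3336--3385.

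\bibitem[Efron(2004)]{Efron} Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. \emph{J. Amer. Statist. Assoc.} 99, 96--104.

\bibitem[Fan et~al.(2012)]{FHG} Fan, J., X. Han, and W. Gu (2012). Estimating false discovery proportion under arbitrary covariance dependence. \emph{J. Amer. Statist. Assoc.} 107, 1019--1035.

\bibitem[Fithian and Lei(2022)]{FL} Fithian, W. and L. Lei (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50, 3091--3118.

\bibitem[Genovese and Wasserman(2004)]{GW} Genovese, C. and L. Wasserman (2004). A stochastic process approach to false discovery control. \emph{Ann. Statist.} 32, 1035--1061.

\bibitem[Guo and Sarkar(2016)]{GS} Guo, W. and S. K. Sarkar (2016). Adaptive controls of FWER and FDR under block dependence. arXiv:1611.03155.

\bibitem[Haussler(1995)]{Haussler} Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A} 69, 217--232.

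\bibitem[Hu et~al.(2010)]{Hu} Hu, J. X., H. Zhao, and H. H. Zhou (2010). False discovery rate control with groups. \emph{J. Amer. Statist. Assoc.} 105, 1215--1227.

\bibitem[Ignatiadis and Huber(2021)]{IH} Ignatiadis, N. and W. Huber (2021). Covariate powered cross-weighted multiple testing. \emph{J. R. Stat. Soc. B} 83, 720--751.

\bibitem[Ignatiadis et~al.(2026)]{IWR} Ignatiadis, N., R. Wang, and A. Ramdas (2026). Tiny but uniform improvements of adaptive BH procedures via compound e-values. arXiv:2603.21424.

\bibitem[Lei and Fithian(2018)]{LF18} Lei, L. and W. Fithian (2018). AdaPT: an interactive procedure for multiple testing with side information. \emph{J. R. Stat. Soc. B} 80, 649--679.

\bibitem[Li and Barber(2019)]{LB} Li, A. and R. F. Barber (2019). Multiple testing with the structure-adaptive Benjamini--Hochberg algorithm. \emph{J. R. Stat. Soc. B} 81, 45--74.

\bibitem[Lov\'asz(2012)]{Lovasz} Lov\'asz, L. (2012). \emph{Large Networks and Graph Limits}. American Mathematical Society.

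\bibitem[Nandi and Sarkar(2018)]{NS} Nandi, S. and S. K. Sarkar (2018). Adapting BH to one- and two-way classified structures of hypotheses. arXiv:1812.06551.

\bibitem[Nandi and Sarkar(2021)]{NS21} Nandi, S. and S. K. Sarkar (2021). Controlling the false discovery rate in complex multi-way classified hypotheses. arXiv:2105.10839.

\bibitem[Nie and Wu(2023)]{NW} Nie, Y. and Y. Wu (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

\bibitem[Okamoto(1959)]{Ok} Okamoto, M. (1959). Some inequalities relating to the partial sum of binomial probabilities. \emph{Ann. Inst. Statist. Math.} 10, 29--35.

\bibitem[Roquain and van de Wiel(2009)]{RW} Roquain, E. and M. A. van de Wiel (2009). Optimal weighting for false discovery rate control. \emph{Electron. J. Stat.} 3, 678--711.

\bibitem[Roquain and Verzelen(2022)]{RV} Roquain, E. and N. Verzelen (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? \emph{Ann. Statist.} 50, 1095--1123.

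\bibitem[Sengupta and Janson(2026)]{SJ} Sengupta, S. and L. Janson (2026). Co-sufficient weighting: leveraging sparsity for more powerful variable selection in the linear model. arXiv:2610.42122.

\bibitem[Storey et~al.(2004)]{STS} Storey, J. D., J. E. Taylor, and D. Siegmund (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66, 187--205.

\bibitem[Warren(1968)]{Warren} Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 167--178.

\bibitem[Zhao and Zhou(2024)]{ZZ} Zhao, H. and H. Zhou (2024). $\tau$-censored weighted Benjamini--Hochberg procedures under independence. \emph{Biometrika} 111, 479--496.
\end{thebibliography}

\end{document}
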